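# Satisfiability of positive ATL with strategy contexts in turn-based and bounded games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability of ATL with strategy contexts (ATL$_{sc}$) is undecidable. Laroussinie and Markey showed that it becomes decidable, with non-elementary complexity, when the games are turn-based or the number of moves is bounded.

We prove that, for *positive* (negation-free) formulas, these two restrictions are what makes the problem non-elementary. Over arbitrary concurrent games, positive satisfiability is EXPTIME-complete. For $k\ge1$ nested quantifiers over non-empty coalitions, it is $(k+1)$-EXPTIME-complete over turn-based games with at least three agents, and over games with fixed numbers of agents and moves (both at least two). These upper bounds hold for all formulas, so we also obtain the exact complexity of the full logic in both settings. Three agents are needed in the turn-based case: with two, positive satisfiability is 2-EXPTIME-complete, even with unbounded nesting.

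## 1 Introduction

Alternating-time temporal logic (ATL) describes what coalitions of agents can enforce in a game [AHK02]. Its satisfiability problem asks whether some game meets a given specification, and is EXPTIME-complete [WLWW06]. In ATL, each quantifier discards the strategies chosen before it. ATL$_{sc}$ keeps them [BDLM09], and can thus express how strategies interact.

This makes satisfiability undecidable [TW12]. For the related Strategy Logic, the problem is even equivalent to true second-order arithmetic [Psh26]. One remedy is to restrict the formulas [TW12, HSW13, MMPV17]. Laroussinie and Markey [LM13] restrict the games instead. They decide satisfiability over turn-based games in $(k+3)$-EXPTIME, and over games with a given set of moves in $(k+2)$-EXPTIME, for $k$ nested strategy quantifiers. Their non-elementary lower bounds are inherited from model checking, which is $k$-EXPTIME-complete [LM15], and they attribute this cost to quantifier alternation.

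In this paper we determine how far these algorithms can be improved. Our main result is a lower bound for positive formulas, in which every strategy quantifier is existential. Such formulas are no harder than ATL over arbitrary games. Under either restriction, they become as hard as the whole logic, at every nesting depth $k\ge1$:

| Games | Positive formulas | All formulas |
|---|---|---|
| arbitrary | EXPTIME-complete (unbounded depth) | undecidable [TW12] |
| turn-based, two agents | 2-EXPTIME-complete (unbounded depth) | in $(k+1)$-EXPTIME |
| turn-based, at least three agents | $(k+1)$-EXPTIME-complete | $(k+1)$-EXPTIME-complete |
| fixed agents and moves, at least two of each | $(k+1)$-EXPTIME-complete | $(k+1)$-EXPTIME-complete |

The reason for the gap is that, in an arbitrary game, each witness strategy can start with a move of its own and thereby obtain a private copy of the future. Under either restriction, a positive formula can forbid this. Many strategies must then share one play, and they can be used to mark its positions.

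Several ingredients come from earlier work. Separating witnesses by extra moves underlies Schewe's algorithm for ATL\* [Sch08], and Troquard and Walther obtain a decidable fragment of memoryless ATL$_{sc}$ through explicitly named strategies [TW12]. Section 3, which provides our baseline, builds on these two ideas. The lower bound uses nested counters [Sto74, SVW87] and the encoding of propositions by strategies [DLM12]. It also exploits the observation of [LM14] that a quantifier on the left of an "until" acts as a hidden alternation. We show that whether this alternation has a cost depends on the class of games.

## 2 Definitions

### 2.1 ATL with strategy contexts

We use the framework of [LM13]. A *concurrent game structure*, or *game*, has a countable set of states labelled with atomic propositions, a finite set $\mathrm{Agt}$ of agents, and a set $M$ of moves. Each agent has a non-empty set of available moves in each state, and a table gives the successor for each vector of available moves. The game is *turn-based* if each state has an *owner*, whose move alone determines the successor.

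A *history* is a finite path, and a *strategy* maps histories to available moves. A *context* assigns strategies to some of the agents, and a *profile* to all of them. The *outcomes* of a context $F$ after a history $h$ are the infinite continuations of $h$ in which the agents of $\mathrm{dom}\,F$ follow their strategies.

Formulas are given by the following grammar, where $B$ is a non-empty coalition:
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle B\rangle\varphi\mid\mathsf{rel}_B\,\varphi\mid\mathsf{AX}\varphi\mid\mathsf A(\varphi\,\mathsf U\,\varphi)\mid\mathsf A(\varphi\,\mathsf R\,\varphi).$$
They are evaluated at a history $h$ under a context $F$, written $h\models_F\varphi$:

- $\langle B\rangle\varphi$ holds if $\varphi$ holds for some choice of strategies for $B$, which override those in $F$.
- $\mathsf{rel}_B\,\varphi$ holds if $\varphi$ holds once the strategies of $B$ are removed from $F$.
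- $\mathsf A$ ranges over the outcomes of $F$ after $h$. The operands of next ($\mathsf X$), until ($\mathsf U$) and release ($\mathsf R$) are evaluated under the same context $F$.

This is the logic of [LM13] up to linear translations: $\mathsf A$ is the quantifier for the empty coalition, and $\mathsf R$ is the dual of $\mathsf U$. We define $\mathsf F$, $\mathsf G$ and weak until $\mathsf W$ as usual.

The *depth* of a formula is its maximal number of nested quantifiers $\langle B\rangle$. A formula is *positive* if negation is applied only to atomic propositions. In positive formulas, we use implications with a propositional left-hand side as abbreviations.

A formula is *satisfiable* if it holds at some state of some game under the empty context. It is $(\mathrm{Agt},M)$-*satisfiable* if the game can be chosen with these sets of agents and moves.

### 2.2 Known results

QCTL extends CTL with quantifiers $\exists p$ that relabel the execution tree. Its fragment Q$^k$CTL allows $k$ nested blocks of quantifiers. We use the following facts.

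- **(F1)** ATL satisfiability is in EXPTIME, even when the set of agents is not fixed [WLWW06]. CTL satisfiability is EXPTIME-complete, and satisfiable CTL formulas have models of exponential size (see [EH85]).
- **(F2)** For $k\ge1$, satisfiability of Q$^k$CTL in the tree semantics is in $(k+1)$-EXPTIME [LM14].
- **(F3)** An ATL$_{sc}$ formula with a turn-based model has a finite one, and one agent besides those of the formula suffices [LM13]. The proof of finiteness applies unchanged to a prescribed set of agents.
- **(F4)** Consider alternating Büchi automata over Kripke structures, whose transitions combine literals and states using $\wedge,\vee,\Box,\Diamond$. Their emptiness problem is in EXPTIME, their languages are closed under bisimulation, and each non-empty language contains a finite structure [Wil01].

## 3 From positive ATL$_{sc}$ to ATL

Fix a positive formula $\Phi$. By a subformula we mean an occurrence. The set $\mathrm{dom}\,\varphi$ of agents that have a strategy when a subformula $\varphi$ is evaluated depends only on its position in $\Phi$.

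We consider *pairs* $(\varphi,\gamma)$, where $\gamma$ gives a *name* to the strategy of each agent in $\mathrm{dom}\,\varphi$. The name $0$ stands for a strategy inherited from the previous step, and we also write $0$ for the constant map. A strategy chosen at the current step is named by the pair that introduces it.

The *unfolding* $u(\varphi,\gamma)$ is a positive Boolean combination of literals, pairs, and *atoms* $\bigcirc(\varphi',\gamma)$:

| $\varphi$ | $u(\varphi,\gamma)$ |
|---|---|
| a literal | that literal |
| $\varphi_1\wedge\varphi_2$ | $(\varphi_1,\gamma)\wedge(\varphi_2,\gamma)$, and similarly for $\vee$ |
| $\mathsf{rel}_B\,\varphi_1$ | $(\varphi_1,\gamma\setminus B)$ |
| $\langle B\rangle\varphi_1$ | $(\varphi_1,\gamma[B\mapsto(\varphi,\gamma)])$ |
| $\mathsf{AX}\varphi_1$ | $\bigcirc(\varphi_1,\gamma)$ |
| $\mathsf A(\varphi_1\mathsf U\varphi_2)$ | $(\varphi_2,\gamma)\vee((\varphi_1,\gamma)\wedge\bigcirc(\varphi,\gamma))$ |
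| $\mathsf A(\varphi_1\mathsf R\varphi_2)$ | $(\varphi_2,\gamma)\wedge((\varphi_1,\gamma)\vee\bigcirc(\varphi,\gamma))$ |

We keep only the pairs reached from some $(\varphi',0)$ by repeated unfolding (atoms are not unfolded). Such a pair $(\varphi,\gamma)$ is determined by $\varphi'$ and $\varphi$. Hence there are at most $|\Phi|^2$ pairs, and the set $M_\Phi$ of names has at most $|\Phi|^2$ elements.

Given a history $h$ and a profile $F$, we attach a profile $F[m]$ to each name $m$, and write $F[\gamma]$ for the context $a\mapsto F[\gamma(a)](a)$. Let $F[0]=F$. For $m=(\langle B\rangle\varphi_1,\gamma)$, let $F[m]$ contain witnesses for $h\models_{F[\gamma]}\langle B\rangle\varphi_1$ if this holds, and be arbitrary otherwise. This definition is well founded, since the names in $\gamma$ come from enclosing quantifiers.

Call $(\varphi,\gamma)$ *true at* $(h,F)$ if $h\models_{F[\gamma]}\varphi$, and call $\bigcirc(\varphi,\gamma)$ true if $h\models_{F[\gamma]}\mathsf{AX}\varphi$. The choice of witnesses and the expansion laws for $\mathsf U$ and $\mathsf R$ give:

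**Lemma 1.** *If a pair is true at $(h,F)$, so is its unfolding.*

Let $\mathrm{Agt}$ be a non-empty set containing the agents of $\Phi$. Take fresh propositions $z_\kappa$ for the pairs $\kappa$, and $p_{a,m}$ for $a\in\mathrm{Agt}$ and $m\in M_\Phi$. Put $p_\gamma=\bigwedge_{a\in\mathrm{dom}\,\gamma}p_{a,\gamma(a)}$. We obtain $\hat u(\kappa)$ from $u(\kappa)$ by replacing each pair with its proposition, and each atom $\bigcirc(\varphi,\gamma)$ with $\mathsf{AX}(p_\gamma\to z_{(\varphi,0)})$.

Let $\widehat\Phi$ be the ATL formula $z_{(\Phi,0)}\wedge\mathsf{AG}\,\chi$, where $\chi$ is the conjunction of:

- **(a)** $\langle\!\langle a\rangle\!\rangle\mathsf X\,p_{a,m}$, for all $a$ and $m$;
- **(b)** $z_\kappa\to\hat u(\kappa)$, for all pairs $\kappa$;
- **(c)** $z_{(\varphi,0)}\to z_{(\varphi_2,0)}\vee\mathsf{AX}\,\mathsf{AF}\big(z_{(\varphi_2,0)}\vee\bigvee_{a\in\mathrm{dom}\,\varphi}\neg p_{a,0}\big)$, for all subformulas $\varphi=\mathsf A(\varphi_1\mathsf U\varphi_2)$.

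**Proposition 2.** *For positive $\Phi$, the following are equivalent: (i) $\Phi$ is satisfiable; (ii) $\widehat\Phi$ is satisfiable; (iii) $\Phi$ is $(\mathrm{Agt},M_\Phi)$-satisfiable.*

*Proof.* (i)⇒(ii). Take a model of $\Phi$, adding idle agents if needed so that it contains $\mathrm{Agt}$. Consider the game whose states are the finite words over $M_\Phi^{\mathrm{Agt}}$, where the vector $\bar m$ leads from $v$ to $v\bar m$.

We attach to each $v$ a history $h_v$ and a profile $F_v$ of the model. The root gets the initial state and any profile. The profile $F_{v\bar m}$ is $F_v$ overridden by $F_v[\bar m]$, and $h_{v\bar m}$ extends $h_v$ by one step of this profile. Label $v$ like the last state of $h_v$, with the $p_{a,m}$ describing its last vector, and with $z_\kappa$ for each $\kappa$ true at $(h_v,F_v)$.

Clearly (a) holds. If $\bigcirc(\varphi,\gamma)$ is true at $v$ and $\bar m$ extends $\gamma$, then $(\varphi,0)$ is true at $v\bar m$. With Lemma 1, this gives (b). Along a path where the agents of $\mathrm{dom}\,\varphi$ always play $0$, their attached strategies do not change, and the attached histories form an outcome of these strategies. This gives (c).

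(ii)⇒(iii). In each reachable state of a model, choose for each $a$ and $m$ a move witnessing (a), and call it $m$. Discard the other moves, and fix the moves of agents outside $\mathrm{Agt}$. Being universal, (b) and (c) remain true.

Let $F_{h,\gamma}$ be the context in which each $a\in\mathrm{dom}\,\gamma$ plays $\gamma(a)$ at $h$ and $0$ afterwards. We show by induction on $\varphi$ that $h\models_{F_{h,\gamma}}\varphi$ whenever $z_{(\varphi,\gamma)}$ holds at the end of $h$. The non-temporal cases follow from (b).

Along an outcome of $F_{h,\gamma}$, the first new state satisfies $p_\gamma$, and the later ones satisfy $p_{a,0}$ for all $a\in\mathrm{dom}\,\gamma$. From any proper extension $h'$ of $h$ on, the context coincides with $F_{h',0}$. So (b) also settles $\mathsf X$ and $\mathsf R$. For $\mathsf U$, it propagates $z_{(\varphi,0)}$ and the left operand until the right operand holds, which eventually happens by (c).

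(iii)⇒(i) is trivial. ∎

**Theorem 3.** *Satisfiability of positive formulas over arbitrary games is EXPTIME-complete, both for an unspecified and for any fixed non-empty set of agents. A satisfiable positive formula $\Phi$ has a model with at most $|\Phi|^2$ moves.*

*Proof.* The formula $\widehat\Phi$ has polynomial size, so Proposition 2 and (F1) give the upper bounds. For hardness, take a CTL formula in negation normal form. Replace each $\mathsf E$ by $\langle a\rangle\mathsf A$, and prefix its operands with $\mathsf{rel}_a$. The result implies the CTL formula in every game, and is equivalent to it when $a$ owns all states. ∎

## 4 From tilings to marked words

This section contains the part of the reduction shared by our two lower bounds. Fix $k\ge1$. Given $n$, let $N_1=2^n$ and $N_{j+1}=2^{N_j}$.

### 4.1 Tilings

An *instance* consists of $n$ in unary, a finite set $T$ of tiles, subsets $\mathit{First},\mathit{Last},\mathit{Init}\subseteq T$, and relations $H,V_0,V_1\subseteq T^2$. A *row* is a word of $T^{N_k}$ that starts in $\mathit{First}$, ends in $\mathit{Last}$, and has consecutive tiles related by $H$. A *solution* is a family of rows $(r_w)_{w\in\{0,1\}^*}$ such that $r_\varepsilon$ starts in $\mathit{Init}$, and $r_w$ and $r_{wd}$ are related by $V_d$ position by position.

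Solvability is $(k+1)$-EXPTIME-hard, by the usual encoding of halting alternating machines with binary branching and space $N_k$ [CKS81]. Build the input into the machine, and let halting configurations repeat forever. A tile consists of a three-symbol window of a non-rejecting configuration, a bit $e$, and a flag that is allowed only on windows of the initial configuration. The sets $\mathit{First}$ and $\mathit{Last}$ check the end markers, and $\mathit{Init}$ checks the flag. The relation $H$ makes windows overlap, and preserves the bit and the flag. The relation $V_d$ updates the middle symbol, using transition $d$ in universal states and transition $e$ in existential ones.

### 4.2 Encoding rows

We use one tiling system $(T_j,\mathit{First}_j,\mathit{Last}_j,H_j,V_{j,0},V_{j,1})$ for each *level* $j\le k$. Level $k$ uses the given system. For $j<k$, we use a binary counter:

- $T_j$ is a fresh copy of the set of pairs $(\delta,\eta)\in\{0,1\}^2$, read as a *digit* and a *carry*;
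- $\mathit{First}_j$ requires $\eta=1$, and $\mathit{Last}_j=T_j$;
- $H_j$ requires $\eta'=\delta\wedge\eta$, and both $V_{j,d}$ require $\delta'=\delta\oplus\eta$.

Each position of a word carries a *letter*, which is either a tile of some level or the symbol $\#$, of level $k+1$. It also carries bits $b_1,\dots,b_n$, and possibly a proposition $\mathit{br}$. The propositional formulas $\ell_j,\ell_{<j},\dots$ test the level of the letter.

A *1-block* is a single position of level 1. Its *address* is the number written by its bits. For $j\le k$, a *$(j+1)$-block* is a position of level $j+1$ followed by $N_j$ blocks of level $j$, its *children*, with addresses $0,\dots,N_j-1$ in this order. The first letters of the children must respect $\mathit{First}_j$, $H_j$ and $\mathit{Last}_j$. If $j<k$, the digits of these letters form the address of the block. Numbers are written with the least significant digit first.

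Thus each $(k+1)$-block encodes a row, and each row has an encoding. In an arbitrary word, a *$j$-segment* starts at a position of level $j$ and ends just before the next position of level at least $j$. We refer to segments and blocks by their first positions.

### 4.3 Marking formulas

*Marking formulas* are interpreted over infinite words. They are built from propositional formulas and the literals $x_0,x_1,\neg x_0,\neg x_1$, using $\wedge$, $\vee$, the quantifiers $\exists x_0$ and $\exists x_1$ over sets of positions, and the *strict until*. The latter, written $\varphi\rhd\psi$, holds at $p$ if $\psi$ holds at some $q>p$ and $\varphi$ holds strictly between $p$ and $q$.

We write $\mathsf X\varphi=\bot\rhd\varphi$ and $\mathit{at}(z,\beta)=\neg z\rhd(z\wedge\beta)$, and let $x_j$ stand for $x_{j\bmod2}$. For $\rho\subseteq T_j^2$ and $z\in\{x_{j+1},\ell_{j+1}\}$, define
$$
\begin{aligned}
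\mathit{Find}_j(z,\rho)&=\exists x_j\Big(\mathit{In}_j(z)\wedge\mathit{Same}_j\wedge\bigvee_{(s,t)\in\rho}\big(s\wedge\mathit{at}(x_j,t)\big)\Big),\\
\mathit{In}_j(z)&=(\neg x_j\wedge\neg z)\rhd\Big(z\wedge\neg x_j\wedge\big((\neg x_j\wedge\ell_{\le j})\rhd(x_j\wedge\ell_j)\big)\Big),\\
\mathit{Same}_1&=\bigwedge_{i\le n}\Big(\big(b_i\wedge\mathit{at}(x_1,b_i)\big)\vee\big(\neg b_i\wedge\mathit{at}(x_1,\neg b_i)\big)\Big),\\
\mathit{Same}_j&=\big(\ell_{j-1}\to\mathit{Find}_{j-1}(x_j,\approx)\big)\rhd\ell_{\ge j}\qquad(j>1),
\end{aligned}
$$
where $\approx$ relates tiles with the same digit. The formula $\mathit{Find}_j$ has polynomial size and $j$ nested quantifiers.

**Lemma 4.** *Assume that all segments of level at most $j+1$ are blocks. Let $p$ have level $j$, and assume that the first position $q>p$ satisfying $z$ exists and has level $j+1$. Then $\mathit{Find}_j(z,\rho)$ holds at $p$ if and only if $\rho$ relates the letter of $p$ to the letter of the child of $q$ with the same address as $p$.*

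*Proof.* We use induction on $j$. The formula $\mathit{In}_j(z)$ says that the first position $r>p$ marked by $x_j$ is a child of $q$. Any single child can be marked. So it suffices to show that $\mathit{Same}_j$ then holds exactly when $p$ and $r$ have the same address.

This is clear for $j=1$. For $j>1$, $\mathit{Same}_j$ says that $\mathit{Find}_{j-1}(x_j,\approx)$ holds at each child $p'$ of $p$. As $p'<q<r$, the first $x_j$-position after $p'$ is still $r$. By induction, the formula says that $p$ and $r$ agree on every digit. The inner quantifier rebinds $x_{j+1}$, which is harmless because this variable is not free in $\mathit{Same}_j$. ∎

At level 1, let $\mathit{zero}_1$, $\mathit{max}_1$ and $\mathit{nonmax}_1$ be the propositional formulas saying that the address is zero, maximal, or not maximal. For $j>1$, let $D_\delta$ test for a letter of level $j-1$ with digit $\delta$, and put
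$$\mathit{zero}_j=\neg D_1\rhd\ell_{\ge j},\qquad\mathit{max}_j=\neg D_0\rhd\ell_{\ge j},\qquad\mathit{nonmax}_j=\ell_{<j}\rhd D_0.$$
We identify a set of tiles with the disjunction of its members. For $d\in\{0,1\}$, let $\psi_d$ be the conjunction of the following, over all $j\le k$, $t\in T_j$ and $i\le n$:

1. exactly one letter holds, $\top\rhd\#$, and $(\mathit{br}\wedge\mathsf X\#)\vee(\neg\mathit{br}\wedge\mathsf X\neg\#)$;
2. $\ell_{j+1}\to\mathsf X(\mathit{First}_j\wedge\mathit{zero}_j)$;
3. $t\to\big(\mathit{max}_j\wedge\mathit{Last}_j\wedge(\ell_{<j}\rhd\ell_{>j})\big)\vee\big(\mathit{nonmax}_j\wedge(\ell_{<j}\rhd\bigvee_{(t,t')\in H_j}t')\big)$;
4. $\ell_1\to\big(b_i^+\wedge\mathit{at}(\ell_1,b_i)\big)\vee\big(\neg b_i^+\wedge\mathit{at}(\ell_1,\neg b_i)\big)$, where $b_i^+=b_i\oplus\bigwedge_{i'<i}b_{i'}$;
5. $\ell_j\to\mathit{Find}_j(\ell_{j+1},V_{j,d})$.

**Lemma 5.** *A word starting with $\#$ satisfies $\psi_d$ at all positions if and only if it is a concatenation of $(k+1)$-blocks, $\mathit{br}$ holds exactly at their last positions, and consecutive rows are related by $V_d$.*

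*Proof.* Assume that $\psi_d$ holds everywhere. By 1 and 2, all segments are finite, and a $(j+1)$-segment consists of its first position followed by one or more $j$-segments.

We show by induction on the level that all segments are blocks. This is trivial at level 1. Assume it up to level $j\le k$. Then consecutive $j$-blocks of the word have consecutive addresses modulo $N_j$. For $j=1$ this follows from 4, and for $j>1$ from 5 and Lemma 4 at level $j-1$. By 2 and 3, each $(j+1)$-segment begins with address $0$, ends exactly at address $N_j-1$, and respects the horizontal constraints. It is therefore a block.

Finally, 5 and Lemma 4 at level $k$ give the relation $V_d$, and 1 places $\mathit{br}$. Conversely, a word of the stated form satisfies 1–4 by definition, and 5 by Lemma 4. ∎

A *skeleton* is a labelled tree in which each $\mathit{br}$-node has a 0-child and a 1-child. Every other node has a single child, which counts as both. The *$d$-line* from a node is the path that always takes the $d$-child. A skeleton is *good* if the 0-line from the root satisfies $\iota=\#\wedge\mathsf X\,\mathit{Init}$ and, for both $d$, the $d$-line from every node satisfies $\psi_d$.

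**Proposition 6.** *The instance has a solution if and only if there is a good skeleton.*

*Proof.* Given a solution, encode each row, and attach the encodings of $r_{w0}$ and $r_{w1}$ to the last position of that of $r_w$. The result is good by Lemma 5.

Conversely, apply Lemma 5 to the two lines from a $\#$-node of a good skeleton. They share their first $(k+1)$-block. The $d$-child of its last node starts a block whose row is related to the first row by $V_d$. Starting from the root, this defines a solution. ∎

## 5 Turn-based case

### 5.1 Lower bound

We use three agents. Agent $c$ moves along the skeleton, while $a_0$ and $a_1$ choose the marks in side states labelled $s_0$ and $s_1$. A proposition $g_d$ identifies $d$-children, and we put $\mathit{main}=g_0\vee g_1$. Let $\Theta$ state, under $\mathsf{AG}$, that for $i\in\{0,1\}$:
$$
\begin{aligned}
\mathit{main}\wedge\mathit{br}&\to\langle c\rangle\mathsf{AX}g_0\wedge\langle c\rangle\mathsf{AX}g_1,&\mathit{main}&\to\langle c\rangle\mathsf{AX}(s_i\wedge\neg\mathit{main}),\\
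\mathit{main}\wedge\neg\mathit{br}&\to\langle c\rangle\mathsf{AX}(g_0\wedge g_1),&s_i&\to\langle a_i\rangle\mathsf{AX}\,\mathit{yes}\wedge\langle a_i\rangle\mathsf{AX}\neg\mathit{yes}.
\end{aligned}
$$
The translation $[\cdot]_d$ of marking formulas preserves propositional formulas, $\wedge$ and $\vee$. For the other cases, we let
$$
\begin{aligned}
[\varphi\rhd\psi]_d&=\mathsf{AX}\,\mathsf A\big((g_d\to[\varphi]_d)\ \mathsf U\ (g_d\to[\psi]_d)\big),&[x_i]_d&=\mathsf{AX}(s_i\to\mathsf{AX}\,\mathit{yes}),\\
[\exists x_i\,\varphi]_d&=\langle a_i\rangle[\varphi]_d,&[\neg x_i]_d&=\mathsf{AX}(s_i\to\mathsf{AX}\neg\mathit{yes}).
\end{aligned}
$$
The following formula is positive, and has depth $k$ and polynomial size:
$$\Phi_{tb}=\Theta\wedge\mathit{main}\wedge[\iota]_0\wedge\mathsf{AG}\big(\mathit{main}\to[\psi_0]_0\wedge[\psi_1]_1\big).$$

**Proposition 7.** *If $\Phi_{tb}$ has a turn-based model, then there is a good skeleton. If there is a good skeleton, then $\Phi_{tb}$ has a turn-based model with agents $c,a_0,a_1$.*

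*Proof.* In a turn-based game, an agent who can enforce two incompatible properties of the next state must own the current state. So, in a model, $c$ owns the reachable $\mathit{main}$-states and $a_i$ owns the reachable $s_i$-states.

For each reachable $\mathit{main}$-state, select successors as provided by $\Theta$: its 0-child and 1-child (the same state unless $\mathit{br}$ holds), and one $s_i$-successor for each $i$. Unwinding along the selected children gives a skeleton. For a context $F$ with $a_i\in\mathrm{dom}\,F$, let $X_i(F)$ be the set of skeleton nodes from whose $s_i$-successor $F(a_i)$ moves to a $\mathit{yes}$-state. This set depends only on $F(a_i)$.

Let $\mathrm{dom}\,F\subseteq\{a_0,a_1\}$ contain $a_i$ for each variable $x_i$ free in $\varphi$. We show by induction on $\varphi$ that, at every skeleton node $h$,
$$h\models_F[\varphi]_d\quad\Longrightarrow\quad\text{the $d$-line from $h$ satisfies $\varphi$ with $x_i=X_i(F)$.}\tag{$*$}$$
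Since $c\notin\mathrm{dom}\,F$, every successor of a $\mathit{main}$-state is compatible with $F$. This proves $(*)$ for $x_i$ and $\neg x_i$. It also shows that the $d$-line is an outcome of $F$. All its states after the first satisfy $g_d$, which settles $\rhd$. For $\exists x_i$, the new strategy of $a_i$ provides a set $X_i$ and leaves $X_{1-i}$ unchanged. The Boolean cases are immediate. Hence the skeleton is good.

Conversely, give all nodes of a good skeleton to $c$. Label the $d$-children and the root with $g_d$. Give each node two more successors, labelled $s_0$ and $s_1$ and owned by $a_0$ and $a_1$. There the owner chooses between two absorbing states, one of which is labelled $\mathit{yes}$. Then $\Theta$ holds.

In this game the converse of $(*)$ also holds, again by induction. The literals are read exactly, and every set of nodes is $X_i(F)$ for some strategy of $a_i$. For $\rhd$, an outcome either follows the $d$-line up to the witnessing position, or leaves it at a state without $g_d$, where the until is fulfilled. So $\Phi_{tb}$ holds at the root. ∎

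### 5.2 Upper bound

We refine the translation into QCTL of [LM13], so that it uses only CTL modalities and one block of quantifiers per level of depth. We describe it in a form that will be reused in Section 6.

The unwinding of a game is represented by a tree whose *state nodes*, labelled $\mathit{st}$, are separated by auxiliary nodes. Strategies are represented by propositions $\mathit{ch}_a$. We need three kinds of formulas, of polynomial size:

- a Q$^1$CTL formula $\mathit{Shape}$ defining the representations;
- CTL formulas $\mathit{Strat}_a$ saying that $\mathit{ch}_a$ represents a strategy below the current node, every strategy being representable;
- CTL formulas $\mathit{ok}_C$ such that the paths avoiding $\mathit{out}_C=\neg\mathit{st}\wedge\neg\mathit{ok}_C$ are exactly the outcomes of the strategies of coalition $C$.

The translation $\varphi^C$, where $C$ is the domain of the context, preserves propositions and Boolean operators. Otherwise,
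$$
\begin{aligned}
(\mathsf{rel}_B\,\varphi)^C&=\varphi^{C\setminus B},\\
(\langle B\rangle\varphi)^C&=\exists(\mathit{ch}_a)_{a\in B}.\ \textstyle\bigwedge_{a\in B}\mathit{Strat}_a\wedge\varphi^{C\cup B},\\
(\mathsf{AX}\varphi)^C&=\mathsf{AX}\,\mathsf A\big(\neg\mathit{st}\ \mathsf U\ (\mathit{out}_C\vee(\mathit{st}\wedge\varphi^C))\big),\\
\mathsf A(\varphi\,\mathsf U\,\psi)^C&=\mathsf A\big((\mathit{st}\to\varphi^C)\ \mathsf U\ (\mathit{out}_C\vee(\mathit{st}\wedge\psi^C))\big),\\
\mathsf A(\varphi\,\mathsf R\,\psi)^C&=\mathsf A\big((\mathit{out}_C\vee(\mathit{st}\wedge\varphi^C))\ \mathsf R\ (\mathit{st}\to\psi^C)\big).
\end{aligned}
$$
By induction, $\varphi$ and $\varphi^C$ agree at state nodes. Indeed, a path either is an outcome, or follows a prefix of an outcome and then meets $\mathit{out}_C$, which discharges the requirement. So a formula $\Phi$ of depth at most $k$ holds in some represented game if and only if the Q$^k$CTL formula $\mathit{Shape}\wedge\Phi^\emptyset$ is satisfiable.

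For turn-based games, (F3) lets us assume finite branching. We link each state to its successors through a finite binary tree of auxiliary nodes. The formula $\mathit{Shape}$ says that:

- the root is a state node, and $\mathsf{AG}\,\mathsf{AF}\,\mathit{st}$ holds;
- the children of state nodes are auxiliary, and state nodes have no siblings;
- each node has at most one child labelled $L$, and at most one not labelled $L$;
- each node carries exactly one proposition $\mathit{own}_a$, inherited by its auxiliary children.

"At most one child satisfies $\beta$" is written $\forall z.\,\mathsf{AX}(\beta\to z)\vee\mathsf{AX}(\beta\to\neg z)$. A strategy marks one child of every node that has auxiliary children:
$$\mathit{Strat}_a=\mathsf{AG}\Big(\mathsf{EX}\neg\mathit{st}\to\mathsf{EX}\,\mathit{ch}_a\wedge\big(\mathsf{AX}(\mathit{ch}_a\to L)\vee\mathsf{AX}(\mathit{ch}_a\to\neg L)\big)\Big).$$
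The marks lead from each state node to exactly one successor, so we can take $\mathit{ok}_C=\bigwedge_{a\in C}(\mathit{own}_a\to\mathit{ch}_a)$.

**Theorem 8.** *Let $k\ge1$. Satisfiability of formulas of depth at most $k$ over turn-based games is in $(k+1)$-EXPTIME. It is $(k+1)$-EXPTIME-hard already for positive formulas, when the number of agents is unspecified or fixed to any value at least three.*

*Proof.* The upper bound follows from the translation above and (F2). The lower bound follows from Propositions 6 and 7, adding idle agents if needed. ∎

The same gap appears in the size of models.

**Corollary 9.** *For each $k\ge1$, there are positive formulas of depth $k$ and size polynomial in $n$ that have concurrent models with $2^{n^{O(1)}}$ states, and have turn-based models, but none with fewer than $N_k$ states.*

*Proof.* Take $\Phi_{tb}$ for a solvable instance with one tile. In the proof of Proposition 7, children are selected as a function of the state. So the first $(k+1)$-block cannot repeat a state, since the line would then loop without reaching $\mathit{br}$.

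For the concurrent model, replace (a) in $\widehat{\Phi_{tb}}$ by $\bigwedge_{\bar m}\mathsf{EX}\,p_{\bar m}$. With three agents, this gives a CTL formula of polynomial size. The proof of Proposition 2 still applies, choosing one successor for each vector, and (F1) gives a model of exponential size. ∎

### 5.3 Two agents

The lower bound uses two marking agents and a third one who owns the line. We now show that two agents are not enough.

Let $\Phi$ be positive and $|\mathrm{Agt}|=2$. We use the pairs, names and unfoldings of Section 3 to build an automaton $\mathcal A_\Phi$ as in (F4). It reads structures labelled with the propositions of $\Phi$, an owner, and a proposition $\mathit{def}$ for *default* successors.

Its states are triples $(f,\Gamma,O)$, where $f\in\mathrm{Agt}\cup\{\bot\}$, $\Gamma$ is a set of subformulas, and $O\subseteq\Gamma$ is a set of until formulas. The intended meaning is that $\Gamma$ holds when every agent other than $f$ follows the defaults and $f$, if it is an agent, plays suitably. The set $O$ is a breakpoint set, as in [MH84]. The initial state is $(\bot,\{\Phi\},\emptyset)$, and the states with $O=\emptyset$ are accepting.

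Let $e$ own the current node, and let $\bar e$ be the other agent. The automaton guesses a set $K$ of pairs and atoms that contains $(\varphi,0)$ for all $\varphi\in\Gamma$. Together with the current label, $K$ must make the unfolding of each of its pairs true.

For $\lambda\in M_\Phi\cup\{*\}$ and $\mu\in M_\Phi$, say that $\gamma$ *fits* $(\lambda,\mu)$ if it is a restriction of $\{e\mapsto\lambda,\ \bar e\mapsto\mu\}$. Here $*$ is not a name. Define:

- $f_\mu=\bot$ if $\mu=0$ and $f\ne\bar e$, and $f_\mu=\bar e$ otherwise;
- $\Gamma_{\lambda\mu}=\{\varphi:\bigcirc(\varphi,\gamma)\in K\text{ for some $\gamma$ fitting }(\lambda,\mu)\}$;
- if $O=\emptyset$, then $O_{\lambda\mu}$ consists of the until formulas in $\Gamma_{\lambda\mu}$; otherwise it consists of those $\varphi=\mathsf A(\varphi_1\mathsf U\varphi_2)\in O$ such that $(\varphi_2,0)\notin K$ and the map $0$ on $\mathrm{dom}\,\varphi$ fits $(\lambda,\mu)$.

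With $S_\lambda=\bigwedge_{\mu\in M_\Phi}(f_\mu,\Gamma_{\lambda\mu},O_{\lambda\mu})$, the transition requires
$$\Diamond\mathit{def}\ \wedge\ \Box S_*\ \wedge\bigwedge_{\lambda\in M_\Phi}\Diamond S_\lambda,\qquad\text{and also}\quad\Box(\mathit{def}\to S_0)\quad\text{if }f\ne e.$$
The total size of $\mathcal A_\Phi$ is $2^{O(|\Phi|^2)}$.

**Proposition 10.** *A positive formula $\Phi$ has a turn-based model over these two agents if and only if $\mathcal A_\Phi$ accepts some structure.*

*Proof.* Given a model, consider the structure whose nodes consist of a history $h$, a profile $F$ and a truth value for $\mathit{def}$. The other labels are those of the last state of $h$. For each strategy $\sigma$ of the owner $e$, there is a successor $(h',F[e\mapsto\sigma])$, where $h'$ results from playing $\sigma$ at $h$. It is labelled $\mathit{def}$ when $\sigma=F(e)$.

We build a run from the initial state of the model, with any profile. Each copy of the automaton in state $(f,\Gamma,O)$ at $(h,F)$ carries a profile $G$ such that:

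- $G$ agrees with $F$, except possibly on $f$;
- each $\varphi\in\Gamma$ holds at $h$ under $G$ restricted to $\mathrm{dom}\,\varphi$.

Initially $G=F$. Let $K$ consist of all pairs and atoms true at $(h,G)$, which is a legal guess by Lemma 1. For $\Diamond S_\lambda$, choose the successor given by $\sigma=G[\lambda](e)$. If $f\ne e$, the default successor is the one chosen for $\lambda=0$. The copy with index $\mu$ sent to the successor given by $\sigma$ carries $\{e\mapsto\sigma,\ \bar e\mapsto G[\mu](\bar e)\}$. Both invariants are preserved, by the definitions of $f_\mu$ and $\Gamma_{\lambda\mu}$.

On a rejecting branch, some $\varphi=\mathsf A(\varphi_1\mathsf U\varphi_2)$ would eventually stay in $O$ forever. The carried strategies of $\mathrm{dom}\,\varphi$ would then be constant, and the branch would follow one of their outcomes on which $\varphi_2$ never holds. This contradicts the second invariant, so the run is accepting.

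Conversely, unwind a finite accepted structure into a tree in which every successor is repeated countably many times. View it as a turn-based game in which the owner picks a child, and fix one $\mathit{def}$-child of each node as its default.

The repetitions allow us to choose an accepting run in which each copy $r$ of the automaton sends the $S_\lambda$, for $\lambda\in M_\Phi$, to pairwise distinct children $v_\lambda$. Moreover, $v_0$ is the default child if $f\ne e$. For a child $y$, let $\lambda(y)=\lambda$ if $y=v_\lambda$, and $\lambda(y)=*$ if there is no such $\lambda$. Let $r[y,\mu]$ be the copy at $y$ with indices $(\lambda(y),\mu)$.

We define strategies on the subtree read by $r$, by induction on the distance from its root:

- $\sigma^e_{r,\lambda}$ moves to $v_\lambda$, and to default children afterwards;
- $\sigma^{\bar e}_{r,\mu}$ coincides with $\sigma^{\bar e}_{r[y,\mu],0}$ on the subtree of each child $y$.

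The same induction shows that $\sigma^a_{r,0}$ always moves to default children if $a\ne f$. As $f_\mu\ne e$, it follows that $\sigma^e_{r,\lambda}$ coincides with $\sigma^e_{r[y,\mu],0}$ on the subtree of $y$.

Let $F_{r,\gamma}$ be the context $a\mapsto\sigma^a_{r,\gamma(a)}$, and let $y$ be a child compatible with it. Put $\mu=\gamma(\bar e)$, or $\mu=0$ if this is undefined. Then $\gamma$ fits $(\lambda(y),\mu)$, and $F_{r,\gamma}$ coincides with $F_{r[y,\mu],0}$ on the subtree of $y$. In particular, if $r$ guesses $\bigcirc(\varphi,\gamma)$, then $r[y,\mu]$ guesses $(\varphi,0)$.

Each outcome of $F_{r,\gamma}$ is thus followed by a branch of the run along which the unfoldings propagate. By induction on $\varphi$, every pair $(\varphi,\gamma)$ guessed by $r$ holds under $F_{r,\gamma}$, provided that no until formula is postponed forever along such a branch. A formula postponed forever would enter $O$ after the next accepting state and never leave it, so the branch would be rejecting. Hence $\Phi$ holds at the root. ∎

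**Theorem 11.** *Satisfiability of positive formulas of unbounded depth over turn-based games with two agents is 2-EXPTIME-complete. Hardness holds at depth 1.*

*Proof.* The upper bound follows from Proposition 10 and (F4). For $k=1$, the variable $x_0$ does not occur in $\psi_d$. So $a_0$ and $s_0$ can be removed from Section 5.1, and Proposition 7 gives the lower bound. ∎

Games with one agent are always turn-based, so that case is EXPTIME-complete by Theorem 3.

## 6 Bounded action alphabet

Let $M=\{0,\dots,\alpha-1\}$ with $\alpha\ge2$, and let $\mathrm{Agt}$ contain two agents $a_0$ and $a_1$. Here two agents suffice, because a positive formula can use up all the moves:
$$\Pi=\mathsf{AG}\bigwedge_{a\in\mathrm{Agt}}\ \bigwedge_{m\in M}\langle a\rangle\mathsf{AX}\Big(p_{a,m}\wedge\bigwedge_{m'\ne m}\neg p_{a,m'}\Big).$$
In each reachable state of a model of $\Pi$ with moves in $M$, the $\alpha$ witnessing moves of an agent are distinct, so they exhaust $M$. After renaming moves state by state, $p_{a,m}$ therefore holds after a step exactly when $a$ has played $m$.

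For $e\in\{0,1\}$, let $P_e$ say that $a_0$ and $a_1$ have played $e$ and all other agents have played $0$. We define $\Phi_b$ like $\Phi_{tb}$, with two changes. First, $\Theta$ becomes
$$\Pi\wedge\mathsf{AG}\bigwedge_d\Big(\big(\mathit{main}\wedge\mathit{br}\to\mathsf{AX}(g_d\leftrightarrow P_d)\big)\wedge\big(\mathit{main}\wedge\neg\mathit{br}\to\mathsf{AX}(g_d\leftrightarrow P_0)\big)\Big).$$
Second, with $\mathit{play}_i^d=(\mathit{br}\wedge\mathsf{AX}p_{a_i,d})\vee(\neg\mathit{br}\wedge\mathsf{AX}p_{a_i,0})$, marks are translated by
$$
\begin{aligned}
[\exists x_i\,\varphi]_d&=\langle a_i\rangle\big(\mathit{play}_i^d\wedge\mathsf{AX}\,\mathsf A(\mathit{play}_i^d\ \mathsf W\ \neg g_d)\wedge[\varphi]_d\big),\\
[x_i]_d&=\mathsf{rel}_{a_{1-i}}\,\mathsf{AX}(\neg g_d\to\mathsf{AX}\,p_{a_i,1}),\\
[\neg x_i]_d&=\mathsf{rel}_{a_{1-i}}\,\mathsf{AX}(\neg g_d\to\mathsf{AX}\neg p_{a_i,1}).
\end{aligned}
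$$
In words, a marking agent must follow the line, and reveals its mark when the other agent leaves the line.

**Proposition 12.** *$\Phi_b$ is $(\mathrm{Agt},M)$-satisfiable if and only if there is a good skeleton.*

*Proof.* In a model, the $g_d$-successors define a skeleton. At a node of a $d$-line, the *line move* $e$ is $d$ if $\mathit{br}$ holds, and $0$ otherwise. Call a context with domain in $\{a_0,a_1\}$ *admissible* if its strategies play the line move all along the $d$-line under consideration. This line is then an outcome.

At a node of the line, consider the child reached when $a_i$ plays $e$, $a_{1-i}$ plays $1-e$, and the others play $0$. Let $X_i(F)$ be the set of nodes for which $F(a_i)$ plays $1$ at this child. We prove $(*)$ for admissible contexts.

The case of $\rhd$ is unchanged. The child just described does not satisfy $g_d$, and it is compatible with the context once $a_{1-i}$ is released. This settles $x_i$ and $\neg x_i$. For $\exists x_i$, we must check that the new context is admissible. The first conjunct makes $a_i$ play the line move at the first node. If $a_i$ has done so before some later node of the line, that node lies on an outcome with $g_d$ at every step so far. The second conjunct then makes $a_i$ play the line move there too. Hence $(*)$ holds, and the skeleton is good.

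Conversely, take the game whose states are the finite words of move vectors, labelled with the $p_{a,m}$ describing their last vector. Embed a good skeleton along the vectors prescribed by $\Theta$, and put $g_d$ exactly on its $d$-children and its root. Then $\Theta$ holds.

Represent a set $X$ of positions of a $d$-line by a strategy that plays the line move on the line. At every off-line child of a line node $v$, it plays $1$ if $v\in X$ and $0$ otherwise. Such strategies satisfy the two new conjuncts, and the literals are read exactly. The converse of $(*)$ follows for them as in Proposition 7, so $\Phi_b$ holds at the root. ∎

**Theorem 13.** *Let $k\ge1$. For formulas of depth at most $k$, $(\mathrm{Agt},M)$-satisfiability is in $(k+1)$-EXPTIME, even when $\mathrm{Agt}$ and $M$ are listed in the input. For all fixed $\mathrm{Agt}$ and $M$ of size at least two, it is $(k+1)$-EXPTIME-hard already for positive formulas.*

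*Proof.* The formula $\Phi_b$ is positive, and has depth $k$ and polynomial size. So Propositions 6 and 12 give the lower bound.

For the upper bound we use the scheme of Section 5.2. By duplicating moves, we may assume that all moves are available everywhere. The children of a state node are *edge nodes*, one for each successor. An edge node has exactly one state child, and one or more *vector children* listing the move vectors that lead to this successor. Vector nodes are labelled $\mathit{vec}$, carry exactly one $p_{a,m}$ for each agent, and have only vector nodes below them. (Unlike [LM13], we record whole vectors, because those leading to a given successor need not form a product set.) Let
$$\mathit{Pick}_a=\bigvee_{m\in M}\mathsf{AX}\,\mathsf{AX}\big(\mathit{vec}\to(\mathit{ch}_a\leftrightarrow p_{a,m})\big),$$
$$\mathit{Strat}_a=\mathsf{AG}(\mathit{st}\to\mathit{Pick}_a),\qquad\mathit{ok}_C=\neg\mathit{vec}\wedge\mathsf{EX}\Big(\mathit{vec}\wedge\bigwedge_{a\in C}\mathit{ch}_a\Big).$$
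The formula $\mathit{Shape}$ describes this layout, starting from a state node. It also requires each vector to be listed under exactly one edge node, by imposing at every state node
$$\forall(\mathit{ch}_a)_{a\in\mathrm{Agt}}\,\forall z.\ \bigwedge_a\mathit{Pick}_a\to\mathsf{EX}\,\mathit{ok}_{\mathrm{Agt}}\wedge\big(\mathsf{AX}(\mathit{ok}_{\mathrm{Agt}}\to z)\vee\mathsf{AX}(\mathit{ok}_{\mathrm{Agt}}\to\neg z)\big).$$
Thus $\mathit{Pick}_a$ selects one move of $a$, and $\mathit{ok}_C$ holds exactly at the edge nodes compatible with the moves selected for $C$. All these formulas have polynomial size, and (F2) applies. ∎

## 7 Memoryless strategies

When quantifiers range over memoryless strategies, satisfiability is undecidable even for turn-based games [LM13]. If infinite games are allowed, this requires negation.

**Corollary 14.** *Over possibly infinite games, the complexity bounds for positive formulas in Theorems 3, 8, 11 and 13 also hold with memoryless strategy quantifiers.*

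*Proof.* Memoryless witnesses are ordinary witnesses, so a positive formula that holds in the memoryless semantics holds in the ordinary one. Conversely, unwinding a game preserves the truth of formulas, the agents, the moves and the owners. In the unwinding, a state determines its history from the root, so all strategies can be taken memoryless. ∎

## 8 Conclusion

Turn-based games and bounded action alphabets make ATL$_{sc}$ satisfiability decidable, but they raise the complexity of its positive fragment from EXPTIME to non-elementary. With three agents in the first case, or two agents and two moves in the second, the algorithms of [LM13] can be improved to $(k+1)$-EXPTIME at depth $k$, and this is optimal even without negation.

Two questions remain open here: the exact complexity of arbitrary formulas of depth $k\ge2$ over turn-based games with two agents, and the decidability of positive satisfiability with memoryless strategies over finite games.
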